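# The exponentially small gain in minimax quadratic risk for binomial and multinomial probabilities constrained to a neighborhood of the center

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multinomial probability vector of fixed dimension is to be estimated from $n$ trials under quadratic loss, and is known to lie in a fixed closed proper subset $\Theta$ of the simplex. We study how much this knowledge lowers the minimax risk. If $\Theta$ contains a neighborhood of the center and is convex or has a $C^1$ boundary, we determine the gain up to a factor $1+o(1)$. It is exponentially small in $\sqrt n$. Its constant involves one function of a real variable, which is defined by a convex problem on a half-line and is the same for all dimensions and all such sets. For an arbitrary nonempty closed proper subset we find the exponential rate on the scale $\sqrt n$. For a binomial probability restricted to an interval around $1/2$ we also obtain the limiting shape of the least favorable priors at an endpoint nearest to $1/2$.

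AMS subject classification: 62C20

Keywords and phrases: binomial distribution, multinomial distribution, quadratic loss, constrained parameter space, least favorable prior, boundary layer

## 1 Introduction

Let $X$ be an observation from the binomial distribution
$$P_\theta(X=k)=\binom nk\theta^k(1-\theta)^{n-k},\qquad 0\le k\le n. \tag{1.1}$$
If nothing is known about $\theta$, the minimax risk under quadratic loss is $1/\{4(1+\sqrt n)^2\}$ [see Hodges and Lehmann (1950)]. A constraint $\theta\in[a,b]$ can only lower this value, and we call the reduction the *gain* from the constraint.

Exact solutions of the constrained problem were found by Berry (1989) for small samples and by Marchand and MacGibbon (2000) for short intervals. For a fixed interval and large $n$, Braess and Dette (2004) determined the leading term of the minimax risk for three loss functions. For quadratic loss and $a<1/2<b$, their Theorem 3.1 says that the constrained and unconstrained risks agree up to a factor $1+O(n^{-1})$. Their Theorem 4.1(a) says the same for multinomial parameter sets containing a neighborhood of the center of the simplex. Their proofs in fact bound the gain from above by $e^{-c\sqrt n}$ for some $c>0$. We know of no published lower bound for the gain in this situation.

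Finer expansions of minimax risks go back to Levit (1980, 1985) and Bickel (1981), who expressed the second order term by the principal eigenvalue of a differential operator. For discrete models see Johnstone and MacGibbon (1992), Komaki (2012), and Sudijono, Dobriban and Tchetgen Tchetgen (2026). These corrections are powers of $n$. In the present problem no expansion in powers of $n$ can detect the constraint.

This paper gives an asymptotic equivalent of the gain. For the interval $|\theta-\frac12|\le\gamma/2$ with fixed $0<\gamma<1$, for example, it is
$$\frac{\gamma}{2\sqrt{2\pi}}\;K\Big(\frac{\gamma^2}{1-\gamma^2}\Big)\;n^{-5/4}\,(1-\gamma^2)^{\sqrt n/2}.$$
Here $K(v)\in(0,4)$ is the minimum of a weighted Fisher information over Gaussian mixtures whose mixing measure lives on a half-line. The same function gives the answer in every fixed dimension, for closed proper neighborhoods of the center that are convex or have a $C^1$ boundary. We treat quadratic loss only, and we have no closed formula for $K$.

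Section 2 introduces the notation and the function $K$. The binomial results are in Section 3 and the multinomial results in Section 4. The auxiliary lemmas and the proof of the general theorem are given in two appendices.

## 2 Notation and a problem on the half-line

Fix $d\ge1$. Let $\Delta=\{\theta\in[0,1]^{d+1}:\sum_{i=0}^d\theta_i=1\}$ be the simplex, $\Delta^\circ$ the set of its points with positive coordinates, and $u=(1,\dots,1)/(d+1)$ its center. Topological terms refer to $\Delta$. We observe $X$ with
$$P_\theta(X=k)=M_k(\theta):=n!\prod_{i=0}^d\frac{\theta_i^{k_i}}{k_i!},\qquad \sum_i k_i=n .$$
For a nonempty closed set $\Theta\subset\Delta$ the minimax risk and the gain are
$$r_n(\Theta)=\inf_\delta\sup_{\theta\in\Theta}E_\theta|\delta(X)-\theta|^2,\qquad G_n(\Theta)=r_n(\Delta)-r_n(\Theta).$$
Throughout, $s=\sqrt n$. The letters $c,C$ denote positive constants that do not depend on $n$, and estimates are asserted for large $n$.

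Let $W_n$ be the Dirichlet distribution with parameter $su$. Its Bayes rule has constant risk [see Steinhaus (1957)]. The rule and its risk are
$$\delta^*(k)=\frac{k+su}{n+s},\qquad r_n(\Delta)=\frac{d}{(d+1)(1+s)^2}. \tag{2.1}$$
For a finite measure $\pi$ on $\Delta$ put
$$m_k(\pi)=\int M_k\,d\pi,\qquad A_k(\pi)=\int s(\theta-\delta^*(k))M_k\,d\pi,\qquad J_n(\pi)=\sum_k\frac{|A_k(\pi)|^2}{m_k(\pi)},$$
with $0/0=0$. The functional $J_n$ is homogeneous of degree one. Completing the square shows that a prior $\pi$ has Bayes risk $r_n(\Delta)-J_n(\pi)/n$. This is the analogue of the identity of Brown (1971) for a normal mean. Since $\Theta$ is compact and the sample space is finite, the minimax theorem gives
$$nG_n(\Theta)=\min\{J_n(\pi):\pi\text{ is a probability measure on }\Theta\}, \tag{2.2}$$
and the minimizers are the least favorable priors.

We use two distances from the center,
$$V(\theta)=\sum_i u_i\log\frac{u_i}{\theta_i},\qquad \chi^2(\theta)=\sum_i\frac{(\theta_i-u_i)^2}{\theta_i}.$$
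With $\Sigma(\theta)=\operatorname{diag}(\theta)-\theta\theta^T$ they satisfy
$$\Sigma\,\nabla V=\theta-u,\qquad \nabla V^T\Sigma\,\nabla V=\nabla V\cdot(\theta-u)=\chi^2(\theta). \tag{2.3}$$
The density of $W_n$ is $e^{-(s-d-1)V}$ times a constant of order $s^{d/2}$. For fixed $p\ne b$ in $(0,1)$, Stirling's formula and Laplace's method show that the tail of the distribution $\mathrm{Beta}(sp,s(1-p))$ beyond $b$ is
$$\frac{1+o(1)}{|b-p|}\sqrt{\frac{p(1-p)}{2\pi s}}\;\Big(\frac bp\Big)^{sp}\Big(\frac{1-b}{1-p}\Big)^{s(1-p)}. \tag{2.4}$$

We now define $K$. Let $\varphi_v$ be the $N(0,v)$ density, $v>0$. Let $\mathcal H_v$ be the class of nonnegative measures $h$ on $(-\infty,0]$ for which $H=\varphi_v*h$ is finite and $H(y)\to1$ as $y\to-\infty$. Set
$$I_v(h)=e^{-v/2}\int_{\mathbb R}\frac{H'(y)^2}{H(y)}\,e^{-y}\,dy,\qquad K(v)=\inf_{h\in\mathcal H_v}I_v(h). \tag{2.5}$$

**Proposition 2.1** *The infimum in (2.5) is attained by exactly one measure $h_v$. The function $K$ is continuous and nonincreasing on $(0,\infty)$, and*
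$$0<K(v)<4,\qquad \lim_{v\to0}K(v)=4,\qquad \lim_{v\to\infty}K(v)=0 .$$

The proof, which also gives explicit bounds, is in Appendix A.1.

## 3 The gain for constrained binomial probabilities

In this section $\theta$ is the scalar parameter in (1.1), and $W_n=\mathrm{Beta}(s/2,s/2)$.

**Theorem 3.1** *Let $0\le a<1/2<b\le1$ be fixed, with $[a,b]\neq[0,1]$. Put $\gamma=\min(1-2a,2b-1)$ and $v=\gamma^2/(1-\gamma^2)$. Let $N=2$ if $a+b=1$ and $N=1$ otherwise. Then, as $n\to\infty$,*
$$\inf_\delta\sup_{\theta\in[a,b]}E_\theta(\delta(X)-\theta)^2=\frac1{4(1+\sqrt n)^2}-\frac{N\gamma K(v)}{4\sqrt{2\pi}}\;n^{-5/4}(1-\gamma^2)^{\sqrt n/2}\,(1+o(1)).$$

*Proof.* We apply Theorem 4.1 below with $d=1$. The vector loss is twice the scalar loss, so the scalar gain is asymptotically
$$\frac1n\int_{[0,1]\setminus[a,b]}\big(\theta-\tfrac12\big)^2K\Big(\frac{(\theta-1/2)^2}{\theta(1-\theta)}\Big)\,W_n(d\theta).$$
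The integrand is bounded and continuous. The mass concentrates at the $N$ endpoints nearest to $1/2$, where the integrand equals $\gamma^2K(v)/4$. By (2.4), each of these $N$ tails has mass $(1+o(1))(1-\gamma^2)^{s/2}/(\gamma\sqrt{2\pi s})$. $\square$

The minimizer in (2.5) describes the least favorable priors near the constraint.

**Theorem 3.2** *In the setting of Theorem 3.1 suppose that $2b-1=\gamma$, and let $\pi_n$ be any least favorable priors on $[a,b]$. Then the image of the measure $\pi_n/W_n((b,1])$ under*
$$\theta\mapsto t=\frac{b-1/2}{b(1-b)}\,\sqrt n\,(\theta-b)$$
*converges vaguely on $\mathbb R$ to $e^{-t}h_v(dt)$.*

This is proved at the end of Appendix B.

**Remark 3.3** The linear and truncated rules that are minimax to first order realize a vanishing fraction of the gain. The risk of a linear rule is a quadratic polynomial in $\theta$. If $\gamma^2(s+1)\ge1$, the symmetric prior on the two points $\frac12\pm\frac1{2\sqrt{s+1}}$ lives on $[a,b]$ and has the same first two moments as $W_n$. Hence no linear rule gains anything; compare Marchand and MacGibbon (2000).

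Next consider a rule with values in $[0,1]$ that agrees with $\delta^*$ when $X/n\in[a,b]$, as in Remark 3.5 of Braess and Dette (2004). It gains at most $2e^{-n\gamma^2/2}$, by Hoeffding's inequality at $\theta=1/2$.

**Remark 3.4** The form of (2.5) has a simple explanation. Near an endpoint the density of $W_n$ changes by a constant factor over a distance $n^{-1/2}$, which is also the size of the sampling error. The prior is therefore cut off on the scale of the noise, and the Gaussian convolution survives in the limit.

Eigenvalue approximations omit this convolution. One would then minimize $\int e^{-t}h'^2/h$ over functions with $h(-\infty)=1$ and $h(0)=0$. The solution is $\sqrt h=1-e^t$, the boundary layer known from exit problems for diffusions [see Matkowsky and Schuss (1977)], and the minimum is 4. By Proposition 2.1 this constant is too large for every $v>0$.

## 4 The gain for constrained multinomial probabilities

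For a nonempty closed set $\Theta\ne\Delta$ define
$$V_*=\inf\{V(\theta):\theta\in\Delta\setminus\Theta\}<\infty .$$
The points of the closure of $\Delta\setminus\Theta$ at which $V=V_*$ are called *contact points*. They form a nonempty compact set $S_0\subset\Delta^\circ$.

**Theorem 4.1** *Let $\Theta\neq\Delta$ be a fixed closed set that contains a neighborhood of $u$. Assume one of the following conditions.*

*(a) $\Theta$ is convex.*

*(b) Near each contact point, $\Theta=\{g\le0\}$ for a $C^1$ function $g$ whose gradient along $\Delta$ does not vanish.*

*Then, as $n\to\infty$,*
$$r_n(\Theta)=\frac{d}{(d+1)(1+\sqrt n)^2}-\frac{1+o(1)}{n}\int_{\Delta\setminus\Theta}|\theta-u|^2\,K\big(\chi^2(\theta)\big)\,W_n(d\theta). \tag{4.1}$$
*The integral equals $\exp\{-\sqrt n\,V_*+o(\sqrt n)\}$.*

No assumption is made on the number of contact points or on the order of contact.

The proof is in Appendix B. An upper bound for the gain comes from changing $W_n$ in a layer of width $n^{-1/2}$ along the boundary. The lower bound requires control of a least favorable prior in that layer, where its mass is exponentially small. This control comes from a discrete Hardy inequality (Lemma A.3). Lemma A.1 shows that the two bounds have the same constant.

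The exponential rate needs no regularity.

**Theorem 4.2** *For every nonempty closed set $\Theta\ne\Delta$,*
$$\lim_{n\to\infty}n^{-1/2}\log G_n(\Theta)=-V_* .$$

*Proof.* The gain decreases when $\Theta$ is enlarged. Given $\varepsilon>0$, choose an open ball $B$ with closure in $\Delta^\circ\setminus(\Theta\cup\{u\})$ and with $\inf_BV<V_*+\varepsilon$. The set $\Delta\setminus B$ contains $\Theta$ and satisfies (b), so the lower limit is at least $-V_*-\varepsilon$.

If $V_*>0$, then $\Theta$ contains the set $\{V\le V_*\}$, which satisfies (a). The upper limit is therefore at most $-V_*$. If $V_*=0$, the same conclusion follows from $G_n\le1$. $\square$

**Example 4.3** Let $p=1/(d+1)$. Take $\Theta=\{\max_i\theta_i\le b\}$ with $p<b<1$, or $\Theta=\{\min_i\theta_i\ge b\}$ with $0<b<p$. There are $d+1$ contact points. Each has one coordinate $b$ and $d$ coordinates $(1-b)/d$, and only one constraint is active there. From (4.1) and (2.4),
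$$G_n(\Theta)\sim\frac{(d+1)|b-p|}{\sqrt{2\pi d}}\;K\Big(\frac{(b-p)^2}{b(1-b)}\Big)\;n^{-5/4}\Big[\Big(\frac bp\Big)^p\Big(\frac{1-b}{1-p}\Big)^{1-p}\Big]^{\sqrt n}.$$
The power of $n$ depends on the shape of $\Theta$. For $\Theta=\{V\le V_*\}$ with $V_*>0$, every boundary point is a contact point, and the gain has exact order $n^{(d-6)/4}e^{-\sqrt nV_*}$.

## A Appendix: Auxiliary results

### A.1 The half-line problem

Write $\|f\|^2=\int f(y)^2e^{-y}dy$ and $[h]=\sup_th([t,t+1])$. Translation by $r$ multiplies $\|f\|$ by $e^{-r/2}$, so Minkowski's inequality gives
$$\|g*f\|\le\|f\|\int e^{-r/2}|g(r)|\,dr. \tag{A.1}$$
For $h\in\mathcal H_v$, the Cauchy–Schwarz inequality gives
$$\frac{H'(y)^2}{H(y)}\le\int\frac{(y-t)^2}{v^2}\varphi_v(y-t)\,h(dt), \tag{A.2}$$
$$\big|\sqrt{H(y)}-1\big|\le\tfrac12e^{y/2}\big(e^{v/2}I_v(h)\big)^{1/2}. \tag{A.3}$$
Since $h([t,t+1])\le H(t)/\varphi_v(1)$, we have $[h]<\infty$. The functions $H$, $H'$ and $H'^2/H$ are bounded by a multiple of $[h]$.

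Let $\mathcal C$ be the class of continuous functions $h\ge0$ that vanish on $[0,\infty)$ and equal 1 on some half-line $(-\infty,-L]$. Regarded as densities, they belong to every $\mathcal H_v$. For $h\in\mathcal C$ the function $H'^2/H$ has Gaussian decay at both ends, locally uniformly in $v$. Hence $I_v(h)$ is finite and continuous in $v$.

**Lemma A.1** *For every $v>0$ we have $K(v)=\inf_{h\in\mathcal C}I_v(h)$.*

*Proof.* Let $h\in\mathcal H_v$ with $I_v(h)<\infty$. A shift of $h$ to the left by $2a$ multiplies $I_v(h)$ by $e^{2a}$. We may therefore assume that $h$ lives on $(-\infty,-2a]$ for some $a>0$. Put $F=H-1$. Since $H$ is bounded, $\|F'\|<\infty$. From $F(y)=\int_0^\infty F'(y-r)dr$ and (A.1) we get $\|F\|<\infty$.

It suffices to find $h_j\in\mathcal C$ with $[h_j]$ bounded and $\|H_j'-H'\|\to0$. Indeed, then $|H_j(y)-H(y)|\le e^{y/2}\|H_j'-H'\|$, and $H$ is bounded away from zero on each half-line $(-\infty,R]$. So the integrals in (2.5) over this half-line converge. By (A.2), those over $(R,\infty)$ are $O(e^{-R})$ uniformly in $j$.

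*Smoothing.* For $0<\varepsilon<v$ let $g=\varphi_\varepsilon*h$. This is a bounded continuous function with $[g]\le[h]$. By continuity of translations and Minkowski's inequality,
$$\|(\varphi_v*g)'-H'\|=\|\varphi_\varepsilon*F'-F'\|\to0\qquad(\varepsilon\to0).$$

*Joining $g$ to the constant 1.* Put $\kappa=\varepsilon/v$, $\ell=v^2/\varepsilon-v$ and
$$\zeta_L(t)=\int_{-\infty}^{-L}\varphi_\ell(t-x)\,dx,\qquad g_L=(1-\zeta_L)g+\zeta_L .$$
The variance $\ell$ is chosen so that
$$\varphi_v(y-t)\varphi_\ell(t-x)=\varphi_{v+\ell}(y-x)\,\varphi_{v-\varepsilon}\big(y-\kappa(y-x)-t\big).$$
As $\varphi_{v-\varepsilon}*(g-1)=F$, it follows that
$$\varphi_v*(g-g_L)(y)=\int_{-\infty}^{-L}\varphi_{v+\ell}(y-x)\,F\big(y-\kappa(y-x)\big)\,dx .$$
The derivative of this function is bounded in absolute value by
$$\int_{y+L}^\infty\Big(|\varphi_{v+\ell}'(r)|\,|F(y-\kappa r)|+\varphi_{v+\ell}(r)\,|F'(y-\kappa r)|\Big)dr .$$
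This bound has finite norm by (A.1), and it decreases to zero as $L\to\infty$. Therefore $\|(\varphi_v*(g-g_L))'\|\to0$ for fixed $\varepsilon$.

*Cutting off both ends.* Take a continuous function $\rho$ with values in $[0,1]$ that equals 1 on $(-\infty,-a]$ and 0 on $[0,\infty)$. Set
$$\tilde h(t)=\rho(t)\big\{g_L(t)+\rho(t+M)(1-g_L(t))\big\}.$$
Then $\tilde h\in\mathcal C$ and $\tilde h\le1+g$. Because $1-g_L=(1-\zeta_L)(1-g)$ has Gaussian decay at $-\infty$,
$$\lim_{L\to\infty}\lim_{M\to\infty}\int e^{-t/2}|\tilde h-g_L|\,dt=\int e^{-t/2}(1-\rho)g\,dt .$$
The right side tends to zero with $\varepsilon$, since $[h]<\infty$ and $h$ lives on $(-\infty,-2a]$. By (A.1) with $f=\varphi_v'$, the integral on the left controls $\|(\varphi_v*(\tilde h-g_L))'\|$. Choosing $\varepsilon$, $L$ and $M$ in this order gives the functions $h_j$. $\square$

*Proof of Proposition 2.1.* For $h\in\mathcal C$ and $\varepsilon>0$, the Cauchy–Schwarz inequality gives
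$$\frac{(\varphi_\varepsilon*H')^2}{\varphi_\varepsilon*H}\le\varphi_\varepsilon*\frac{H'^2}{H}.$$
Integration against $e^{-y}$ shows that $I_{v+\varepsilon}(h)\le I_v(h)$. By Lemma A.1, $K$ is nonincreasing.

The same argument applied to the density $h=(1-e^t)^2$ on $t\le0$ gives $K(v)<\int e^{-t}h'^2/h=4$. The inequality is strict because $h'/h$ is not constant.

For $h=1_{(-\infty,0]}$ we have $H'=-\varphi_v$, $H\ge1/2$ on $(-\infty,0]$, and $H'^2/H\le1/v$ by (A.2). Thus
$$K(v)\le(\pi v)^{-1/2}e^{-v/4}+v^{-1}e^{-v/2},$$
which tends to zero as $v\to\infty$.

By Lemma A.1, $K$ is an infimum of continuous functions, so it is upper semicontinuous. Let $v_j\to v>0$ and choose $h_j\in\mathcal C$ with $I_{v_j}(h_j)\le K(v_j)+1/j$. By (A.3), the functions $H_j=\varphi_{v_j}*h_j$ satisfy $|\sqrt{H_j}-1|\le Ce^{y/2}$, so $[h_j]$ is bounded. Along a subsequence, $h_j$ converges vaguely to a measure $h$, and $H_j\to H$ and $H_j'\to H'$ pointwise. Hence $h\in\mathcal H_v$, and Fatou's lemma gives $I_v(h)\le\liminf K(v_j)$. This proves continuity. With $v_j=v$ it also proves that a minimizer exists.

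If there are two minimizers, equality must hold in the convexity inequality for $(p,q)\mapsto p^2/q$. This forces $H_1'/H_1=H_2'/H_2$. Both functions tend to 1 at $-\infty$, so $H_1=H_2$. The two measures then agree by uniqueness of Laplace transforms.

Finally let $H=\varphi_v*h_v$ and $\lambda=\frac12(e^{v/2}K(v))^{1/2}$. Since $h_v$ lives on $(-\infty,0]$, we have $H(y)\le H(0)e^{-y^2/2v}$ for $y>0$. With (A.3) this gives $1-\lambda e^{y/2}\le(1+\lambda)e^{-y^2/4v}$, that is,
$$K(v)\ge4e^{-v/2}\Big(\frac{1-e^{-y^2/4v}}{e^{y/2}+e^{-y^2/4v}}\Big)^2>0 .$$
The choice $y=v^{1/4}$ shows that $K(v)\to4$ as $v\to0$. $\square$

### A.2 The boundary of the parameter set

Let $\Theta$ be as in Theorem 4.1. Then $V_*>0$ and $\{V\le V_*\}\subset\Theta$. By (2.3), $V$ increases strictly from 0 to $\infty$ along each ray from $u$. The ray through $\theta\in\Delta^\circ\setminus\{u\}$ therefore meets $S=\{V=V_*\}$ in one point $z(\theta)$. The map $\theta\mapsto(z(\theta),V(\theta))$ is a diffeomorphism onto $S\times(0,\infty)$. For $d=1$ the set $S$ has two points.

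**Lemma A.2** *There are $\eta>0$ and a Lipschitz function $U:S\to[V_*,V_*+\eta]$ with $\{U=V_*\}=S_0$ and the following properties.*

*(i) A point $\theta\ne u$ with $V(\theta)<V_*+\eta$ belongs to $\Theta$ if and only if $V(\theta)\le U(z(\theta))$.*

*(ii) If $z',z''\to z\in S_0$, then $U(z')-U(z'')=o(|z'-z''|)$.*

*Proof.* Let $U(z)$ be the minimum of $V_*+\eta$ and $\inf\{V(\theta):\theta\notin\Theta,\ z(\theta)=z\}$. The identity $\{U=V_*\}=S_0$ follows once $U$ is known to be continuous.

In case (a) take $\eta=1$. Let $p$ and $p_0$ be the Minkowski functionals of $\Theta$ and $\{V\le V_*\}$ with origin $u$. Then
$$U(z)=\min\big\{V_*+1,\;V\big(u+(z-u)/p(z)\big)\big\}.$$
This function is Lipschitz and satisfies (i). At $z\in S_0$ the convex function $p$ is touched from above by $p_0$, which is smooth there. So $p$ has a single subgradient at $z$, and its subgradients at nearby points converge to this one [see Rockafellar (1970), Corollary 24.5.1]. Thus $p$, and with it $U$, is strictly differentiable at $z$. Since $z$ minimizes $U$, we obtain (ii).

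In case (b), a contact point locally maximizes $g$ on $\{V\le V_*\}$. The gradients of $g$ and $V$ along $\Delta$ are therefore positive multiples of each other there, and $g$ increases along the nearby rays. By the implicit function theorem, $\Theta$ is locally the region below a $C^1$ graph in the coordinates $(z,V)$.

Cover $S_0$ by finitely many product neighborhoods with this property. For small $\eta$, compactness shows that they contain the closure of $(\Delta\setminus\Theta)\cap\{V\le V_*+2\eta\}$. Then (i) holds, and $U$ is locally either constant or the minimum of a constant and a $C^1$ function. Near $S_0$ it is $C^1$, and it is minimal on $S_0$. This gives (ii). $\square$

### A.3 A discrete Hardy inequality

**Lemma A.3** *Fix $0<V_1<V_2<\infty$. Let $\pi_n$ be probability measures on $\Delta$ with $n^dJ_n(\pi_n)\to0$. Then there are numbers $b_n\to1$ such that*
$$\sum_{k:\;V_1\le V(\delta^*(k))\le V_2}\Big(\sqrt{m_k(\pi_n)}-b_n\sqrt{m_k(W_n)}\Big)^2\le C\,J_n(\pi_n). \tag{A.4}$$

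It is essential that no power of $n$ is lost in (A.4). We compare $J_n$ with a discrete energy, as Johnstone (1984) did for Poisson means. We then use a weighted form of the path method of Diaconis and Stroock (1991).

*Proof.* (1) For any multi-index $k$ put $q(k)=\int\theta^kd\pi_n/\int\theta^kdW_n$, and let $\mathbf e_i$ be the unit vectors. For $\sum k_i=n$ we have $m_k(\pi_n)=q(k)m_k(W_n)$. Since $\delta^*$ is the posterior mean under $W_n$,
$$J_n(\pi_n)=n\sum_km_k(W_n)\sum_i\delta_i^*(k)^2\,\frac{(q(k+\mathbf e_i)-q(k))^2}{q(k)}.$$
The last fraction is at least $(\sqrt{q(k+\mathbf e_i)}-\sqrt{q(k)})^2$. This remains true if $q(k)=0$, because then $q(k+\mathbf e_i)=0$.

Identify $k$ with the lattice point $x=\delta^*(k)$, and write $w(x)=m_k(W_n)$ and $\psi(x)=\sqrt{q(k)}$. Call $k$ and $k'$ neighbors if $k+\mathbf e_i=k'+\mathbf e_j$ for some $i\ne j$. On $B=\{V\le V_2+1\}$ all coordinates are bounded away from zero, and so
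$$\mathcal E:=\sum_{\text{neighbors }y,y'\in B}w(y)\big(\psi(y)-\psi(y')\big)^2\le\frac Cn\,J_n(\pi_n). \tag{A.5}$$

The weight $w$ is proportional to $\prod_i\Gamma(k_i+su_i)/\Gamma(k_i+1)$. On $B$ the logarithm of the $i$th factor is $(su_i-1)\log k_i+O(1)$, because $s^2/k_i=O(1)$. Also $|k/n-x|=O(1/s)$. Hence
$$w(x)\le C\,w(y)\,e^{-s(V(x)-V(y))}\qquad(x,y\in B). \tag{A.6}$$

(2) Let $x_0$ be a lattice point nearest to $u$, and put $b_n=\psi(x_0)$. Join $x_0$ to each lattice point $x$ with $V(x)\le V_2$ by a simple path $P_x$ of neighbors that stays within $C/n$ of the segment $[u,x]$. This path lies in $B$ and has $O(n)$ edges. Its points $y$ satisfy $V(y)\le V(x)+C/n$. There are $O(n^d)$ lattice points, so (A.5), (A.6) and the Cauchy–Schwarz inequality give
$$\sum_{V(x)\le V_2}w(x)(\psi(x)-b_n)^2\le Cn^{d+1}\mathcal E\to0 . \tag{A.7}$$

The rule $X/n$ has risk $\{d/(d+1)-|\theta-u|^2\}/n$, and its average risk is at least the Bayes risk. Therefore
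$$\int|\theta-u|^2d\pi_n\le\frac d{d+1}-nr_n(\Delta)+J_n(\pi_n)\to0 .$$
Thus $\delta^*(X)\to u$ in probability under $\pi_n$, and likewise under $W_n$. The sums of $w\psi^2$ and of $w$ over $\{V\le V_2\}$ both tend to 1. Now (A.7) and the triangle inequality give $b_n\to1$.

(3) Let $V_1\le V(x)\le V_2$. For $y$ on $P_x$ put $p(x,y)=e^{-s(V(x)-V(y))/2}$. Convexity gives $V(u+\lambda(x-u))\le\lambda V(x)$ for $0\le\lambda\le1$, and hence
$$p(x,y)\le Ce^{-cs|x-y|}.$$
For each integer $j\ge0$, the path has $O(1)$ points with $j\le n|x-y|<j+1$. Therefore $\sum_{y\in P_x}p(x,y)\le Cs$. The Cauchy–Schwarz inequality with weights $p$, together with (A.6), gives
$$w(x)(\psi(x)-b_n)^2\le Cs\sum_{\text{edges }(y,y')\text{ of }P_x}p(x,y)\,w(y)\big(\psi(y)-\psi(y')\big)^2. \tag{A.8}$$

Now fix $y$, and sum $p(x,y)$ over those $x$ with $V_1\le V(x)\le V_2$ whose path contains $y$. If $V(y)<V_1/2$, the sum is $O(n^de^{-sV_1/4})$. Otherwise $|y-u|\ge c$, so all these $x$ lie within $C/n$ of the ray from $u$ through $y$. Again there are $O(1)$ of them for each $j$. In both cases the sum is at most $Cs$.

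Summing (A.8) over $x$ bounds the left side of (A.4) by $Cs^2\mathcal E$. The assertion follows from (A.5). $\square$

## B Appendix: Proof of Theorem 4.1

We first rescale the boundary layer. With $U$ from Lemma A.2, define on $\Delta^\circ\setminus\{u\}$
$$\Phi(\theta)=V(\theta)-U(z(\theta)),\qquad\Psi_n(\theta)=\big(z(\theta),\,s\Phi(\theta)\big)\in S\times\mathbb R .$$
Mass outside this domain is discarded when we form images under $\Psi_n$. Let $\Lambda_L$ be the set of points of $\Delta$ within distance $L/s$ of $\{\Phi=0\}$. The function $\Phi$ is Lipschitz near its zero set, and its derivative along rays is bounded below there. So for $0\le L\le cs$,
$$\{s|\Phi|\le L\}\subset\Lambda_{CL},\qquad \Lambda_L\subset\{s|\Phi|\le CL\}\cap\{V_*/2\le V\le V_*+2\eta\}. \tag{B.1}$$

In the coordinates $(z,V)$ we have $W_n=c_ne^{-sV}\omega(z,V)\,dz\,dV$. Here $\omega$ is positive and continuous, $c_n$ has order $s^{d/2}$, and $dz$ is surface measure on $S$ (counting measure if $d=1$). Put
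$$Z_n=\frac{c_n}s\int_Se^{-sU(z)}\omega(z,U(z))\,dz=e^{-sV_*+o(s)},$$
and let $\alpha_n$ be the probability measure on $S$ with density proportional to this integrand.

It suffices to show that every subsequence has a further subsequence along which the theorem holds. We may thus assume that $\alpha_n$ converges weakly to a probability measure $\alpha$, which necessarily lives on $S_0$. From now on $v$ stands for $\chi^2(z)$.

The image of $W_n/Z_n$ under $\Psi_n$ has density $\omega(z,U+t/s)/\omega(z,U)$ with respect to $\alpha_n(dz)e^{-t}dt$. This density tends to 1 locally uniformly, and it is bounded where $V_*/2\le V\le V_*+2\eta$. So the image converges vaguely to $\alpha(dz)e^{-t}dt$. Moreover $W_n(V\ge V_*+\eta)=o(Z_n)$. Lemma A.2(i) and Proposition 2.1 now give
$$\frac1{Z_n}\int_{\Delta\setminus\Theta}|\theta-u|^2K(\chi^2(\theta))\,dW_n\;\longrightarrow\;Q:=\int|z-u|^2K(v)\,\alpha(dz)>0 . \tag{B.2}$$
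This proves the last sentence of the theorem. It remains to show that $nG_n(\Theta)/Z_n\to Q$.

Write $D=s(\theta-\delta^*(X))$. By Hoeffding's inequality,
$$P(|D|>R)\le Ce^{-cR^2}\qquad(R\ge0) \tag{B.3}$$
conditionally on $\theta$, uniformly in $\theta$. The same bound holds under the prior $W_n$ conditionally on $X=k$, uniformly in $k$. Indeed, the posterior coordinates have beta distributions whose parameters sum to $n+s$. By Theorem 1 of Marchal and Arbel (2017), a $\mathrm{Beta}(p,q)$ variable $Y$ satisfies $Ee^{\lambda(Y-EY)}\le\exp\{\lambda^2/(8(p+q+1))\}$ for all real $\lambda$.

Call a sequence of measures $\pi_n$ on $\Delta$ *tempered* if the total masses are bounded and
$$\pi_n(\Lambda_L)\le Ce^{CL}Z_n\qquad\text{for all }L\ge0 .$$
Only $L\le cs$ needs checking, since $Z_n\ge e^{-Cs}$. By (B.1) and the density computed above, $W_n$ is tempered.

Let $\bar\pi_n$ put mass $m_k(\pi_n)$ at $\delta^*(k)$. By (B.3), for a suitable constant $R_0$,
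$$\pi_n(\Lambda_L)\le2\bar\pi_n(\Lambda_{L+R_0}),\qquad \bar\pi_n(\Lambda_L)\le C\sum_{j\ge0}e^{-cj^2}\pi_n(\Lambda_{L+j+1}).$$
Hence $\pi_n$ is tempered if and only if $\bar\pi_n$ is.

**Lemma B.1** *Let $\pi_n$ be tempered, and suppose that the images of $\pi_n/Z_n$ under $\Psi_n$ converge vaguely to $\nu$. Let $f_n$ and $F_n$ put the masses $m_k(\pi_n)/Z_n$ and $A_k(\pi_n)/Z_n$ at $\Psi_n(\delta^*(k))$. Then their total variations are bounded on compact sets, and all vague limits $f,F$ satisfy, on $S_0\times\mathbb R$,*
$$f(dz,dy)=\int_t\varphi_v(y-t+v)\,\nu(dz,dt)\,dy,$$
$$F(dz,dy)=(z-u)\int_t\frac{t-y}v\,\varphi_v(y-t+v)\,\nu(dz,dt)\,dy .$$
*If $\nu$ lives on $S_0\times\mathbb R$, so does $f$.*

*Proof.* For $g\in C_c(S\times\mathbb R)$ we have
$$\int g\,d(f_n,F_n)=\frac1{Z_n}\int E_\theta\big[(1,D)\,g(\Psi_n(\delta^*(X)))\big]\,\pi_n(d\theta). \tag{B.4}$$
By (B.1), (B.3) and temperedness, the right side stays bounded when the integrand is replaced by its absolute value. Moreover, the points $\theta\notin\Lambda_L$ contribute at most $C\sum_{j\ge L}e^{Cj-cj^2}$.

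Uniformly on $\Lambda_L$, the difference $z(\delta^*(X))-z(\theta)$ tends to zero in probability. Taking $g$ with support outside $S_0\times\mathbb R$ proves the last assertion.

Suppose now that $\Psi_n(\theta_n)\to(z,t)$ with $z\in S_0$. Under $\theta_n$, the central limit theorem shows that $D$ converges in law to $D_0\sim N(z-u,\Sigma(z))$. By Lemma A.2(ii), $s\Phi(\delta^*(X))$ converges jointly with $D$ to $Y=t-\nabla V(z)\cdot D_0$. From (2.3) and Gaussian regression,
$$Y\sim N(t-v,v),\qquad E(D_0\mid Y)=(z-u)\,\frac{t-Y}v .$$
Uniform integrability follows from (B.3). So the expectation in (B.4) converges to
$$Tg(z,t):=\int\Big(1,\;(z-u)\frac{t-y}v\Big)\,g(z,y)\,\varphi_v(y-t+v)\,dy .$$
By compactness, its difference from $Tg(\Psi_n(\theta))$ tends to zero uniformly on $\Lambda_L$ as $n\to\infty$ and $\operatorname{dist}(z(\theta),S_0)\to0$.

Apply (B.4) to $g\rho_j$, where $\rho_j(z)=(1-j\operatorname{dist}(z,S_0))_+$. For fixed $j$, the factor $\rho_j(z(\delta^*(X)))$ may be replaced by $\rho_j(z(\theta))$ on $\Lambda_L$ with error $o(1)$. Let $n$, then $j$, and then $L$ tend to infinity. Since $Tg$ has Gaussian decay in $t$, we obtain
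$$\int_{S_0\times\mathbb R}g\,d(f,F)=\int_{S_0\times\mathbb R}Tg\,d\nu ,$$
which is the assertion. $\square$

Suppose that $\nu=\alpha(dz)e^{-t}h^z(dt)$ over a Borel subset of $S_0$, and put $H^z=\varphi_v*h^z$. Over that subset the formulas of the lemma become
$$f=\alpha(dz)\,e^{-y-v/2}H^z(y)\,dy,\qquad F=\alpha(dz)\,(z-u)\,e^{-y-v/2}(H^z)'(y)\,dy . \tag{B.5}$$
In particular, the measures $f_n^0$ that belong to $\pi_n=W_n$ converge vaguely to
$$f^0=\alpha(dz)\,e^{-y-v/2}dy. \tag{B.6}$$

*Proof of Theorem 4.1.* (1) *The upper bound for the gain.* Fix $\varepsilon>0$. By Lemma A.1, for each $z\in S$ there is $h\in\mathcal C$ with $I_v(h)<K(v)+\varepsilon$. By continuity the same $h$ works for nearby points. A finite partition of unity and the convexity of $I_v$ give a bounded continuous function $h(z,t)\ge0$ with
$$I_v(h(z,\cdot))\le K(v)+\varepsilon\qquad(z\in S).$$
It vanishes for $t\ge0$ and equals 1 for $t\le-L_0$, with a constant $L_0$.

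Put $g_n=h\circ\Psi_n$. The measure $g_nW_n$ lives on $\Theta$, and its mass tends to 1. With $E_k$ denoting posterior expectation under $W_n$,
$$J_n(g_nW_n)=\sum_km_k(W_n)\,a_n(k),\qquad a_n(k)=\frac{|E_k(Dg_n)|^2}{E_kg_n}.$$

We first show that
$$a_n(k)\le Ce^{-cR^2},\qquad R=s\operatorname{dist}(\delta^*(k),\{\Phi=0\}). \tag{B.7}$$
We always have $a_n(k)\le E_k(|D|^2g_n)\le C$. For large $R$, (B.1) shows that on $\{|D|\le R/2\}$ the function $g_n$ is almost everywhere 0 or almost everywhere 1. In the first case (B.7) follows from (B.3). In the second case we also use $E_kg_n\ge1/2$ and $E_k(Dg_n)=E_k(D(g_n-1))$, which holds because $E_kD=0$.

Next suppose that $\Psi_n(\delta^*(k_n))\to(z,y)$ with $z\in S_0$. The posterior is Dirichlet with parameter $k_n+su$. Its representation by independent gamma variables shows that $D$ converges in law to $D_1\sim N(0,\Sigma(z))$. By Lemma A.2(ii), $\Psi_n(\theta)$ converges jointly with $D$ to $(z,\,y+\nabla V(z)\cdot D_1)$. With $H^z=\varphi_v*h(z,\cdot)$, Gaussian regression, (2.3) and (B.3) give
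$$a_n(k_n)\to|z-u|^2\,\frac{(H^z)'(y)^2}{H^z(y)} .$$

The sequence $\bar W_n$ is tempered. By (B.7), the terms with $\delta^*(k)\notin\Lambda_L$ therefore make a contribution to $J_n(g_nW_n)/Z_n$ that tends to zero as $L\to\infty$, uniformly in $n$. To the other terms we apply (B.6) and the extended continuous mapping theorem. The result is
$$\frac{J_n(g_nW_n)}{Z_n}\to\int|z-u|^2I_v(h(z,\cdot))\,\alpha(dz)\le Q+\varepsilon .$$
After normalizing $g_nW_n$, we conclude from (2.2) that
$$\limsup\,nG_n(\Theta)/Z_n\le Q. \tag{B.8}$$

(2) *Compactness of the least favorable priors.* Let $\pi_n$ attain the minimum in (2.2). By (B.8), $J_n(\pi_n)\le CZ_n$, which is exponentially small. Lemma A.3 with $V_1=V_*/2$ and $V_2=V_*+2\eta$ gives
$$\sum_{V_1\le V(\delta^*(k))\le V_2}\Big(\sqrt{m_k(\pi_n)}-b_n\sqrt{m_k(W_n)}\Big)^2\le CZ_n,\qquad b_n\to1. \tag{B.9}$$
Together with (B.1), this yields $\bar\pi_n(\Lambda_L)\le2b_n^2\bar W_n(\Lambda_L)+CZ_n$ for $L\le cs$. So $\bar\pi_n$ is tempered, and hence so is $\pi_n$.

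Pass to a subsequence along which the limits $\nu,f,F$ of Lemma B.1 exist. Then $\nu(S\times[-L,L])\le Ce^{CL}$. By Lemma A.2(i), $\nu$ vanishes on the open set $\{U<V_*+\eta\}\times(0,\infty)$.

For large $C'$ the measure $e^{-C'|t|}\nu$ is finite. Choose a Borel set $S_1\subset S_0$ with $\alpha(S_1)=1$ on which its first marginal is absolutely continuous with respect to $\alpha$. Disintegration gives
$$\nu=\alpha(dz)\,e^{-t}h^z(dt)\qquad\text{on }S_1\times\mathbb R .$$
For $\alpha$-almost every $z$, the measure $h^z$ lives on $(-\infty,0]$ and grows at most exponentially. Thus $H^z=\varphi_v*h^z$ is finite, and (B.5) holds over $S_1$.

(3) *The lower bound for the gain.* For every continuous vector field $g$ with compact support in $S\times\mathbb R$,
$$\frac{J_n(\pi_n)}{Z_n}\ge2\int g\cdot dF_n-\int|g|^2df_n .$$
Let $n\to\infty$ and then take the supremum over $g$. This shows that $F$ is absolutely continuous with respect to $f$, and that $\liminf J_n(\pi_n)/Z_n\ge\int|dF/df|^2df$. Restricting the integral to $S_1\times\mathbb R$ and using (B.5), we get
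$$\liminf\frac{nG_n(\Theta)}{Z_n}\ge\int|z-u|^2I_v(h^z)\,\alpha(dz), \tag{B.10}$$
where $I_v(0)=0$.

We still have to show that $H^z(-\infty)=1$. Since $(p-q)^2/(p+q)\le2(\sqrt p-\sqrt q)^2$, inequality (B.9) allows us to repeat the last argument with $(F_n,f_n)$ replaced by $(f_n-b_n^2f_n^0,\;f_n+b_n^2f_n^0)$. By (B.5) and (B.6), the result is
$$\int\alpha(dz)\,e^{-v/2}\int\frac{(H^z(y)-1)^2}{H^z(y)+1}\,e^{-y}\,dy<\infty .$$
The fraction is at least $(\sqrt{H^z}-1)^2$. Also $I_v(h^z)<\infty$ for almost every $z$, by (B.8) and (B.10). So for almost every $z$, both $\sqrt{H^z}-1$ and its derivative are square integrable on $(-\infty,0)$. It follows that $H^z(y)\to1$ as $y\to-\infty$, that is, $h^z\in\mathcal H_v$.

The right side of (B.10) is therefore at least $Q$. Together with (B.8) and (B.2), this proves (4.1). $\square$

*Proof of Theorem 3.2.* By (B.8) and (B.10), $I_v(h^z)=K(v)$ for $\alpha$-almost every $z$. The uniqueness in Proposition 2.1 then gives $h^z=h_v$.

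In the binomial case $S_0$ consists of the $N$ endpoints nearest to $1/2$, and $W_n((b,1])/Z_n\to\alpha(\{b\})=1/N$. Consider the image of $\pi_n/W_n((b,1])$ under the map $\theta\mapsto s(V(\theta)-V(b))$, $\theta>1/2$. We have shown that every subsequence has a further subsequence along which this image converges vaguely to $e^{-t}h_v(dt)$. Hence the whole sequence converges.

Finally, $V'(b)=(b-\frac12)/(b(1-b))$. On $\theta>1/2$ the coordinates $s(V(\theta)-V(b))$ and $sV'(b)(\theta-b)$ differ by $o(1)$ wherever either of them is bounded, so the limit is the same for both. $\square$
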